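\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Fetch}{\mathrm{Fetch}}
\newcommand{\Run}{\mathrm{Run}}

\title{Residual Networks in Which Any Half of the Layers Can Be Pruned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Layer pruning methods decide which residual blocks to remove. We determine what it costs to make this decision irrelevant. Given a target residual network with $k$ blocks of width $D\ge(\log_2k)^2$ and a fixed $\rho\in(0,1)$, we construct a network with $O(k\log k)$ blocks in which \emph{every} subset of at least a fraction $\rho$ of the blocks computes the target exactly, without retraining. Each block has bounded depth and performs $O(D^2)$ operations, as a target block does, but the network uses product units and a residual stream of width $O(kD^2)$. We prove that this depth is optimal for almost every tanh, logistic or SiLU target, among all networks whose blocks are fixed circuits of $O(D^2)$ arithmetic, square root, ReLU and exponential operations. If the stream is limited to $O(\mu D^2)$ coordinates, with $1\le\mu\le k\le D^2$, the optimal depth is $\Theta(k\log k+k^2/\mu)$. For the same targets and blocks and an unrestricted stream, surviving $t\le k$ deletions multiplies the depth by a factor of order between $\log t/\log\log t$ and $\log t$. Independent Bernoulli gates with probabilities bounded away from one, at failure probability $1/k$, multiply the expected depth by $(\log\log k)^{1-o(1)}$. The construction passes the target weights through a hierarchy of foldable expander codes. The lower bounds, which concern exact representation, combine the Ax--Schanuel theorem with a deletion argument at many scales.
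\end{abstract}

\section{Introduction}
Removing whole blocks from a residual network shortens its sequential computation. Guenter and Sideris \cite{GS} choose the blocks during training. They multiply each block by a Bernoulli gate, learn the gate probabilities $\Theta$ together with the weights under a penalty on the expected depth $\|\Theta\|_1$, and prove that the optimum is attained by deterministic gates. Training thus begins with an ensemble of subnetworks that share their weights and ends with a single one. Their theorem shows that giving up the ensemble never hurts, but not how much it gains. They also note that tolerance of single deletions says little about the deletion of many blocks together.

Both points lead to one question. \emph{Can all large subnetworks of one network compute the same deep function, and at what cost?} If the cost were a constant factor, selecting layers could save no more than a constant factor over dropping them blindly.

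The obvious approach is to repeat each of the $k$ target layers and use a counter to skip the spare copies. This costs a factor $t+1$ for $t$ deletions and a factor of order $\log k$ under Bernoulli gates. It cannot survive a fixed fraction of deletions as $k$ grows: if each of $L$ blocks stores a bounded number of layers, some layer is stored in only $O(L/k)$ blocks. An erasure code would store the weights with constant redundancy. However, its decoder must be built from the blocks that are being deleted, and the decoded layers must be applied in order.

\paragraph{Review of existing studies of deletion and fault tolerance:}
The lesion experiments of \cite{Veit} show that trained residual networks withstand the loss of single blocks, and \cite{Gromov} removes long runs of layers from language models. Stochastic depth \cite{Huang} and layer dropout \cite{Fan,Elhoushi} train with random deletions. For masks on edges or neurons, universal approximation is proved in \cite{Manita}, rates and confidence bounds in \cite{Yao}, and error bounds under neuron failures in \cite{EMG}. Those models, like the theory of noisy circuits \cite{vN,Spielman}, allow redundant components to be placed side by side. Here a whole step of the computation is lost at once.

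The closest result we know is by Gupta, Guruswami and Singhal \cite{GGS}. A decoder with $s$ bits of memory reads a corrupted stream once and must output an $m$-bit message in order. They show that the code length must be $\Omega(m^2/s)$ and nearly attain this. Our term $k^2/\mu$ is the analogue of their bound, and we borrow their idea of holding the decoder behind a randomly placed barrier. Their decoder is itself reliable and accesses its memory freely, so the term $k\log k$ has no counterpart there. In addition, a network only has to compute a function and is never asked to output the weights.

Several of our tools have earlier sources. Buffers of geometrically decreasing size come from oblivious simulation \cite{PF}. We use expander codes \cite{SS} on abelian lifts, whose expansion and use in coding are studied in \cite{ACKM,PK}, and we fold codewords in the manner of \cite{FRI}. Charging memory accesses to time scales follows \cite{PD,LN}. That a generic tanh network is determined by its function is known \cite{Fefferman,VB}. We need a statement about more general competing networks, and obtain it from Ax's theorem \cite{Ax} in the spirit of the Risch structure theorem \cite{Risch}.

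\paragraph{Overview of the Results}
The upper bounds below hold for every sufficiently wide target and use product units and a wide stream. The lower bounds hold for exact representation of almost every tanh, logistic or SiLU target. All blocks perform $O(D^2)$ operations.
\begin{enumerate}
\item Depth $O(k\log k)$ suffices to make every fixed fraction of the blocks compute the target. Robustness to arbitrary heavy pruning therefore does not imply that the function computed is shallow.
\item Depth $\Omega(k\log k)$ is necessary, however wide the stream is. For $k\le D^2$ we determine the trade-off between depth and stream width up to constants. It shows that a wide stream cannot be avoided.
\item For $t$ deletions and for Bernoulli gates, the overhead is exponentially smaller than that of repetition, yet unbounded. We determine it up to a lower-order factor.
\end{enumerate}

Section~\ref{sec:form} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} gives the construction and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the transcendence argument.

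\paragraph{Notation:} The index $j$ refers to layers of the target and $l$ to blocks of the gated network. Logarithms without a base are natural. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters $\rho,\beta,\bar\theta$ introduced below.

\section{Problem Formulation}\label{sec:form}
\subsection{Network Architectures for Layer Pruning}
A \emph{target} of depth $k\ge2$ and width $D$ is the map $f(x)=x^{k+1}$ defined by
\begin{equation}\label{eq:target}
x^1=x,\qquad u^j=W_1^jx^j+b_1^j,\qquad x^{j+1}=x^j+W_2^j\,a(u^j)+b_2^j,\qquad j=1,\dots,k,
\end{equation}
with $D\times D$ weight matrices and an element-wise activation $a$. A \emph{gated network} of depth $L$ and stream width $n\ge D$ is given by
\begin{equation}\label{eq:net}
z^1=(x,0)\in\R^n,\qquad z^{l+1}=z^l+\xi^l\,\mathrm{Block}^l(z^l),\qquad l=1,\dots,L.
\end{equation}
Its output $NN(x;\Xi)$ consists of the first $D$ coordinates of $z^{L+1}$, where $\Xi=(\xi^l)\in\{0,1\}^L$ is the \emph{mask}.

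A block is a straight-line program. Each instruction reads a fixed coordinate of $z^l$, introduces a real constant, applies one of
\[
+,\quad -,\quad \times,\quad \div,\quad \sqrt{\ },\quad \exp,\quad \relu,\quad a
\]
to earlier values, or assigns an earlier value to a fixed coordinate of the block's output. Unassigned outputs are zero. Denominators and arguments of square roots must always be positive. The \emph{load} of a block is its number of instructions, so a target layer has load $\Theta(D^2)$. A block \emph{touches} the coordinates that it reads or assigns. The model includes gated linear units, softmax and layer normalization. The constants may depend on the target in any way. The wiring is fixed: a block that selects among several locations pays for all of them.

We call a block \emph{shallow} if it is a feedforward network with a bounded number of layers, each a sparse affine map followed by identity, ReLU, $a$ or two-input product units. Our constructions use shallow blocks. Our lower bounds allow all blocks.

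\subsection{Models of Layer Deletion}
A mask \emph{succeeds} if $NN(\cdot\,;\Xi)=f$ on $\R^D$, and \emph{fails} otherwise. The network is \emph{$\rho$-prunable} if every mask that keeps at least $\rho L$ blocks succeeds. It is \emph{$t$-tolerant} if every mask that deletes at most $t$ blocks succeeds. Under \emph{Bernoulli gates} the $\xi^l$ are independent with means $\theta^l$, and the expected depth is $\|\Theta\|_1=\sum_l\theta^l$.

\section{Main Results}\label{sec:main}
\subsection{Deletion of a Fixed Fraction of the Blocks}
\begin{theorem}\label{thm:upper}
Fix $\rho\in(0,1)$. Let $1\le\mu\le k$ and $D\ge(\log_2k)^2$. If $\mu<k$, assume also $D^2\ge k$. For every target, with any activation, and every $L\ge C(k\log k+k^2/\mu)$, there is a $\rho$-prunable network with $L$ shallow blocks of load at most $CD^2$ and with stream width at most $C\mu D^2$.
\end{theorem}

The lower bounds hold for \emph{generic} targets. These have the tanh, logistic or SiLU activation, and their weights and biases avoid a set of Lebesgue measure zero specified in Section~\ref{sec:expose}.

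\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$ and $\beta\ge1$, and consider a $\rho$-prunable network for a generic target.
\begin{enumerate}
\item[(a)] Whatever its stream width, the sum $\Sigma$ of the loads of its blocks satisfies
\[
\Sigma\ \ge\ \frac{1-\rho}{128}\,kD^2\,\big\lfloor\log_2\min\{L,k/16\}\big\rfloor .
\]
\item[(b)] If every block has load at most $\beta D^2$ and $n\le\beta\mu D^2$ with $\mu\ge1$, then $L\ge c(k\log k+k^2/\mu)$.
\end{enumerate}
\end{theorem}

The two theorems match. In particular, depth of order $k\log k$ requires a stream of width $\Omega(kD^2/\log k)$, and a stream of ordinary width $O(D)$ forces depth $\Omega(k^2)$.

They also limit what a lesion study can show. By \eqref{eq:basic} below, a generic target needs $\Omega(k)$ blocks of load $O(D^2)$ even if nothing is deleted. Hence there are networks of depth $L$ from which any $99\%$ of the blocks can be removed with no effect, although their function needs $\Omega(L/\log L)$ such blocks.

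\subsection{Few Deletions and Bernoulli Gates}
\begin{theorem}\label{thm:few}
Fix $\bar\theta\in(0,1)$ and $\beta\ge1$, and let $t$ be an integer with $16\le t\le k$. The stream width is unrestricted.
\begin{enumerate}
\item[(a)] If $D\ge(\log_2t)^2$, every target has a $t$-tolerant network with at most $Ck\log t$ shallow blocks of load at most $CD^2$. Under Bernoulli gates with all $\theta^l=\bar\theta$, it fails with probability at most $ke^{-2t}$.
\item[(b)] Let the target be generic and let every block have load at most $\beta D^2$. If the network is $t$-tolerant, then $L\ge ck\log t/\log\log t$. If it fails with probability at most $e^{-t}$ under Bernoulli gates with all $\theta^l\le\bar\theta$, then $\|\Theta\|_1\ge ck\log t/\log\log t$.
\end{enumerate}
\end{theorem}

For large $k$, take $t=\lceil\log k\rceil$ in (a) and $t=\lfloor\log k\rfloor$ in (b). At failure probability $1/k$, the least expected depth with gates bounded by $\bar\theta$ then lies between
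\[
c\,k\,\frac{\log\log k}{\log\log\log k}\qquad\text{and}\qquad C\,k\log\log k .
\]
Deterministic gates achieve $\|\Theta\|_1=k$. In this setting, making the gates deterministic as in \cite{GS} reduces the depth penalty by an unbounded but very slowly growing factor.

\section{Construction of the Prunable Network}\label{sec:alg}
The blocks do not apply their own constants to the data. They copy coded pieces of the target weights into the stream and pass them down a hierarchy of buffers of halving size. The smallest buffer holds the next layer, and any surviving block can apply it. Set
\[
h=\lfloor\log_2\mu\rfloor,\quad N=\lceil\log_2k\rceil+\lceil k/2^h\rceil,\quad d=\lceil(2D^2+2D)/N\rceil,\quad \epsilon=\tfrac1{256},\quad \kappa=\tfrac{\sqrt\rho}{64},
\]
and fix a multiple $\Delta$ of $4$ with $9\Delta^{-1/6}\le\kappa$. The hypotheses of Theorem~\ref{thm:upper} give
\begin{equation}\label{eq:sizes}
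h+1\le N=O(\log k+k/\mu),\qquad Nd+N(h+1)+\log^3k=O(D^2).
\end{equation}
Append zero layers so that the target has $K=2^h\lceil k/2^h\rceil\le2k$ layers. In this section they are numbered $0,\dots,K-1$.

\subsection{Foldable Erasure Codes}
For every $N$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$ \cite{MSS}. Let $G_0$ be such a graph, with edge set $E$. Give each edge a label $\ell_e\in\F_2^h$, and let $\ell_e^i$ be its first $i$ coordinates. For $0\le i\le h$, the \emph{lift} $G_i$ has edge set $E\times\F_2^i$. If $e$ joins the left vertex $v$ to the right vertex $v'$, then $(e,g)$ joins $(v,g)$ to $(v',g+\ell_e^i)$.

\begin{lemma}\label{lem:lift}
The labels can be chosen so that the following holds in every $G_i$. For a set of left vertices of density $\alpha$ and a set of right vertices of density $\alpha'$, the fraction of edges between them differs from $\alpha\alpha'$ by at most $\kappa\sqrt{\alpha\alpha'}$.
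\end{lemma}
\begin{proof}
By the expander mixing lemma, it suffices to bound the second singular value of each $G_i$ by $\kappa\Delta$. For $\chi\in\F_2^h$, let $P_\chi$ be the biadjacency matrix of $G_0$ with edge $e$ weighted by $(-1)^{\chi\cdot\ell_e}$. The Walsh--Hadamard transform splits the matrix of $G_i$ into the matrices $P_\chi$ with $\chi$ supported on the first $i$ coordinates. It remains to bound $\|P_\chi\|$ for $\chi\ne0$.

Choose the labels independently and uniformly. For $\chi\neq0$ and $p,q\in\{\pm1\}^N$, the number $p^\top P_\chi q$ is a sum of $N\Delta$ independent signs. It exceeds $3N\sqrt\Delta$ with probability at most $e^{-9N/2}$. Since $2^h4^Ne^{-9N/2}<1$, we can fix labels for which this never occurs.

Now let $p,q$ be unit vectors and $R=\Delta^{1/6}$. Write $p=p'+p''$, where $p'$ holds the entries of absolute value above $R/\sqrt N$, and split $q$ in the same way. Then $\|p'\|_1\le\sqrt N/R$, so
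\[
|p'^\top P_\chi q|\le|p'|^\top P_0|q|\le\tfrac\Delta N\|p'\|_1\|q\|_1+2\sqrt\Delta\le\Delta/R+2\sqrt\Delta .
\]
The same bound holds for $|p''^\top P_\chi q'|$. By bilinearity, $|p''^\top P_\chi q''|\le(R^2/N)\,3N\sqrt\Delta$. The three terms sum to at most $9\Delta^{5/6}\le\kappa\Delta$.
\end{proof}

For an integer $j\geq0$ and $g\in\F_2^i$, let $\langle j,g\rangle$ be the inner product of $g$ with the $i$ lowest binary digits of $j$, least significant first. For every vertex $v$ of $G_0$ and every edge $e$ at $v$, choose $H_{v,e}\in\R^{\Delta/4}$, with all entries of all these vectors algebraically independent over $\Q$. A word $y\in(\R^d)^E$ is a \emph{$j$-codeword} if
\begin{equation}\label{eq:checks}
\sum_{e\ni v}H_{v,e}\,y_e^\top=0\ \text{ at left vertices},\qquad
\sum_{e\ni v}(-1)^{\langle j,\ell_e\rangle}H_{v,e}\,y_e^\top=0\ \text{ at right vertices}.
\end{equation}
The matrix of this system has $N\Delta/2$ rows and $N\Delta$ columns. Changing $j$ only changes signs of algebraically independent entries, so it does not affect which minors vanish. Hence one set of columns is a basis of the column space for every $j$. Its complement has at least $N$ edges, and the symbols there can be prescribed freely. Let $y^j$ be a $j$-codeword that lists the $2D^2+2D$ parameters of layer $j$ on these edges, in positions independent of $j$.

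The \emph{chunk} $(i,q)$ consists of the layers $j$ with $\lfloor j/2^i\rfloor=q$. We encode it on the edges of $G_i$ by
\[
Y^{i,q}(e,g)=\sum_{j:\ \lfloor j/2^i\rfloor=q}(-1)^{\langle j,g\rangle}\,y^j_e .
\]
Thus $Y^{0,j}=y^j$. Splitting the sum into halves shows that, for $i<h$, each symbol is a \emph{fold} of two symbols of the parent chunk:
\begin{equation}\label{eq:fold}
Y^{i,q}(e,g)=\tfrac12\Big(Y^{i+1,\lfloor q/2\rfloor}\big(e,(g,0)\big)+(-1)^q\,Y^{i+1,\lfloor q/2\rfloor}\big(e,(g,1)\big)\Big).
\end{equation}

\begin{lemma}\label{lem:repair}
Suppose that $Y^{i,q}$ is unknown on at most a fraction $\delta$ of the edges of $G_i$. Call an edge \emph{recoverable} if one of its endpoints meets at most $\Delta/4$ unknown edges. The symbol on a recoverable edge is a linear combination of the known symbols at that endpoint. The coefficients depend on $q$ only through the signs $(-1)^{\langle q2^i,\ell_e\rangle}$ of the edges at that endpoint. At most a fraction $16\delta^2+4\kappa\delta$ of the edges is not recoverable.
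\end{lemma}
\begin{proof}
At a left vertex $(v,g)$, the symbols satisfy the first equation in \eqref{eq:checks}. For $j$ in the chunk we have $\langle j,\ell_e\rangle=\langle j,\ell_e^i\rangle+\langle q2^i,\ell_e\rangle$. At a right vertex $(v,g)$, this gives
\[
\sum_{e\ni v}(-1)^{\langle q2^i,\ell_e\rangle}H_{v,e}\,Y^{i,q}(e,g+\ell_e^i)^\top
=\sum_j(-1)^{\langle j,g\rangle}\sum_{e\ni v}(-1)^{\langle j,\ell_e\rangle}H_{v,e}\,(y_e^j)^\top=0 .
\]
Any $\Delta/4$ of the vectors $H_{v,e}$ at $v$ are linearly independent, so these equations determine up to $\Delta/4$ unknown symbols. On each side, the vertices that meet more than $\Delta/4$ unknown edges have density at most $4\delta$. Lemma~\ref{lem:lift} bounds the fraction of edges between these two sets.
\end{proof}

Folding may double the fraction of unknown symbols, and Lemma~\ref{lem:repair} brings it back down. This prevents losses from accumulating over the levels.

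\subsection{Formulation of the Blocks}
For each level $0\le i\le h$, the stream contains two \emph{slots}. A slot has one cell for every edge of $G_i$, and a cell holds a vector in $\R^d$ and an integer tag. Chunk $(i,q)$ uses slot $q\bmod2$ of level $i$. One of its symbols is \emph{present} if the corresponding cell has tag $q+1$. Initially all tags are zero.

The work is divided into tasks. The task $\Fetch(i,q)$, for $0\le q<K/2^i$, writes most of $Y^{i,q}$ into its slot. The task $\Run(j)$, for $0\le j<K$, applies layer $j$. Their prerequisites are listed below, where tasks with indices out of range are omitted. The last two columns are used in the analysis.
\begin{center}
\begin{tabular}{llcc}
Task & Prerequisites & Weight & Potential\\ \hline
$\Fetch(i,q)$, $i\ge1$ & $\Fetch(i,q-1)$, $\Fetch(i+1,\lfloor q/2\rfloor)$, $\Fetch(i-1,2q-3)$ & $2^i$ & $(q-1)2^i$\\
$\Fetch(0,q)$ & $\Fetch(0,q-1)$, $\Fetch(1,\lfloor q/2\rfloor)$, $\Run(q-2)$ & $1$ & $q-1$\\
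$\Run(j)$ & $\Run(j-1)$, $\Fetch(0,j)$ & $1$ & $j$
\end{tabular}
\end{center}
A task is \emph{active} if it is unfinished and its prerequisites are finished. The stream holds, in binary, the number of finished Fetch tasks at each level and the number of finished Run tasks. It also holds the number of symbols written by the current Fetch task at each level.

Number the left vertices of $G_i$ modulo $N2^i$. At level $i$, block $l$ \emph{handles} all edges incident with a neighbour of left vertex $l$. There are at most $\Delta^2$ of these. Block $l$ performs Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Action of block $l$}\label{alg}
\textbf{STEP 1: Control.} Determine the active tasks from the counters in $z^l$.

\smallskip
\textbf{STEP 2: Fetching.} For each active $\Fetch(i,q)$, consider the handled edges of $G_i$ whose symbols are not present.
\begin{itemize}
\item If $i=h$, write these symbols from the constants of the block.
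\item If $i<h$, regard an edge as known when both of its parent symbols in \eqref{eq:fold} are present. Write the symbols on the recoverable edges, using \eqref{eq:fold} and Lemma~\ref{lem:repair}.
\end{itemize}
Tag and count the written symbols. If at least a fraction $1-\epsilon$ of the symbols is now present, finish the task and reset the count.

\smallskip
\textbf{STEP 3: Execution.} Suppose $\Run(j)$ is active. If all of $y^j$ is present, read off the parameters of layer $j$, apply that layer to the first $D$ coordinates, and finish the task. Otherwise regard the present symbols as known, and write and tag the symbols on all recoverable edges of $G_0$.
\end{algorithm}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg} is realized by a shallow block of load $O(D^2)$ on a stream of width $O(\mu D^2)$.
\end{lemma}
\begin{proof}
For an integer $m$, the indicator of $m\ge1$ is $\relu(m)-\relu(m-1)$. This gives comparisons, equality tests, and conjunctions of any number of bits in bounded depth. The parity of $r$ bits is an alternating sum of $r$ thresholds of their sum. A binary counter is incremented by flipping each digit whose lower digits all equal one, at load $O(\log^2k)$. Selection among alternatives is a sum of products with indicator bits. To overwrite a coordinate conditionally, the block outputs an indicator times the difference between the new and old values.

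All counters together cost $O(\log^3k)$. Recovering one symbol involves a bounded number of cells, signs and erasure patterns, so it costs $O(d+h)$. Step~2 recovers $O(h)$ symbols, and Step~3 recovers at most $N\Delta$. At level $h$, the block stores $O(1)$ symbols for each of the $K/2^h\le N$ chunks, at load $O(Nd)$. Applying a layer with stored parameters costs $O(D^2)$. These parts run in parallel, and \eqref{eq:sizes} bounds their total load by $O(D^2)$. The slots occupy $O(2^hNd)$ coordinates, and the data and counters occupy $O(D+\log^2k)$.
\end{proof}

\subsection{Every Large Subnetwork Finishes}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a mask. The last prerequisite of $\Fetch(i,q)$ in the table is the last task that uses chunk $(i,q-2)$. Hence no slot is overwritten before all its users have finished, and no active task writes to a slot used by another. By induction over the blocks, every present symbol is correct, and the first $D$ coordinates hold the result of the layers run so far. It remains to show that all tasks finish.

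The \emph{interval} of a task consists of the blocks at whose input it is active. We claim that, for a task of weight $w$ with interval $I$,
\begin{equation}\label{eq:time}
\#\{\text{surviving blocks in }I\}\ \le\ \tfrac\rho2|I|+C_1Nw .
\end{equation}
For $\Fetch(i,q)$, cut $I$ into consecutive pieces of $N2^i$ blocks, the last possibly shorter. A full piece contains each left vertex of $G_i$ once. Suppose at least a fraction $\rho/2$ of such a piece survives. By Lemma~\ref{lem:lift}, the right vertices with no surviving neighbour have density at most $2\kappa^2/\rho=\epsilon/8$. So all but a fraction $\epsilon/8$ of the edges is handled by a surviving block. If $i<h$, the parent lacks at most a fraction $\epsilon$ of its symbols, so at most a fraction $2\epsilon$ of the edges is unknown. By Lemma~\ref{lem:repair}, at most a fraction $64\epsilon^2+8\kappa\epsilon\le3\epsilon/8$ is not recoverable. The task therefore finishes within this piece, which must be the last one. This proves \eqref{eq:time} for Fetch tasks.

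During $\Run(j)$, each surviving block reduces the missing fraction $\delta\le\epsilon$ to at most $16\delta^2+4\kappa\delta\le\delta/8$. At most $\log_8(N\Delta)+2$ surviving blocks finish the task, which gives \eqref{eq:time} again.

Suppose now that some task is unfinished after block $L$. By the table, the potential of each task exceeds that of each prerequisite by at least the weight of the task. An unfinished task of least potential therefore has all its prerequisites finished. Starting from it, pass repeatedly to a prerequisite that finished last. This yields a chain of tasks whose intervals partition $\{1,\dots,L\}$. Potentials lie in $[-2^h,K]$, so the total weight of the chain is at most $K+2^{h+1}\le4k$. Summing \eqref{eq:time} shows that at most $\rho L/2+4C_1Nk$ blocks survive. This is less than $\rho L$ when $L>8C_1Nk/\rho$. Together with \eqref{eq:sizes} and Lemma~\ref{lem:cost}, this proves the theorem.
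\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(a)]
Append zero layers and cut the target into $\lceil k/t\rceil$ pieces of $t$ layers. Apply Theorem~\ref{thm:upper} to each piece with $\mu=t$, $\rho=\bar\theta/2$ and a depth $L_0=O(t\log t)$ that is at least $16t/\bar\theta$. Concatenate the resulting networks, letting them share only the first $D$ coordinates. After $t$ deletions, each retains at least half of its blocks. Under Bernoulli gates, the Chernoff bound shows that each retains fewer than $\rho L_0$ blocks with probability at most $e^{-\bar\theta L_0/8}\le e^{-2t}$.
\end{proof}

We remark that product units are unnecessary if the inputs are bounded and the target parameters come from a fixed finite set. Each product in the construction then has one factor in a fixed finite set, so it is a combination of products with bits. For a bit $b$ and $|y|\le M$, we have $by=\relu(y+M(2b-1))-\relu(M(2b-1))$. On bounded domains, the upper bounds for quantized ReLU targets are thus attained by pure ReLU networks, with constants that also depend on the finite set.

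\section{Lower Bounds}\label{sec:lower}
\subsection{What a Group of Blocks Must Know}\label{sec:expose}
For $Y\subset\R$, let $\cl(Y)$ be the set of reals definable from $Y$ in the structure $(\R,+,\cdot,<,\exp)$. It contains $\Q\cup Y$ and is closed under the block operations. The structure is o-minimal \cite{Wilkie}, and definable closure in an o-minimal structure has the exchange property \cite{PS}. Hence $\cl$ is the closure operator of a finitary matroid.

A tanh, logistic or SiLU target is \emph{generic} if its weights and biases are independent in this matroid. Almost every target is generic, since a dependent tuple lies on the graph of one of countably many definable functions, and each such graph has measure zero.

Fix a generic target and a rational point $x_0$. Put $M_j=W_1^jW_2^{j-1}$ for $2\le j\le k$, and let $Z$ be the set of pre-activations $u_i^j(x_0)$. In the list of parameters, replace $W_1^j$ by $M_j$ for $j\ge2$, and replace $b_1^j$ by $u^j(x_0)$ for all $j$. The new list has the same length and the same closure, because each $W_2^j$ is invertible. So the entries of the $M_j$ are independent over $Z$.

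List these entries as $w_1,w_2,\dots$. A finite set $Y$ \emph{exposes} $w_r$ if
\[
w_r\in\cl\big(Z\cup Y\cup\{w_1,\dots,w_{r-1}\}\big).
\]
The number of unexposed entries is the rank of the list over $Z\cup Y$. This gives the following property.
\begin{itemize}
\item[(E)] The empty set exposes nothing. Adding one number to $Y$ keeps all exposed entries and exposes at most one more.
\end{itemize}

A \emph{window} is an interval $(\tau,\tau']$ of blocks. Under a given mask, its \emph{inputs} are the constants of its blocks and the values in $z^{\tau+1}$, at $x=x_0$, of the coordinates that its blocks touch. Their number is at most the total load of the window.

\begin{theorem}\label{thm:expose}
For a generic target and any gated network, there is a rational point $x_0$ such that each mask has an integer \emph{progress} sequence $0=p(0)\le\dots\le p(L)\le k$ with the following properties.
\begin{enumerate}
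\item[(i)] $p(\tau)$ depends only on $\xi^1,\dots,\xi^\tau$, and $p(\tau)=p(\tau-1)$ if $\xi^\tau=0$.
\item[(ii)] If the mask succeeds, then $p(L)=k$.
\item[(iii)] If $p(\tau)\le\Gamma$ and $p(\tau')>\Gamma+\gamma$ for integers $\Gamma$ and $\gamma\ge1$, then the inputs of $(\tau,\tau']$ expose all $(\gamma-1)D^2$ entries of the matrices $M_j$ with $\Gamma+3\le j\le\Gamma+\gamma+1$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app}. If some mask succeeds, then (E) and (iii), applied to the whole network with $\Gamma=0$ and $\gamma=k-1$, give
\begin{equation}\label{eq:basic}
\Sigma\ge(k-2)D^2 .
\end{equation}

A \emph{link} consists of a coordinate and two blocks $l'<l$ that touch it, with no block between them touching it. It starts at $l'$ and ends at $l$. Links depend only on the wiring, and there are at most $\Sigma$ of them. The value that arrives along a link is determined by $\xi^1,\dots,\xi^{l'}$.

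\subsection{Deletion of a Fixed Fraction}
We hold the progress behind a barrier that performs a random walk. A value written long ago is then unlikely to concern the layers at the barrier. The network must therefore rewrite its weights at every time scale.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $B$ with $2\le B\le\min\{L,k/16\}$ and a shift $s\in[0,1)$. Put block $l$ in window number $\lceil lB/L+s\rceil\in\{1,\dots,B+1\}$. Each window has at most $2L/B$ blocks. The \emph{lag} of a link is the difference between the window numbers of its ends. Let $\Psi(B,s)$ be the sum of $m^{-1/2}$ over all links of lag $m\ge1$. We first show that
\begin{equation}\label{eq:scale}
\frac{1-\rho}{16}\,kD^2\ \le\ \frac\Sigma B+\Psi(B,s).
\end{equation}

Let $\gamma=\lfloor k/(4B)\rfloor$, so that $\gamma-1\ge k/(8B)$. Let $\Gamma_0/\gamma$ be uniform on $\{0,\dots,B-1\}$. Independently, let each increment $\Gamma_b-\Gamma_{b-1}$ be uniform on $\{\gamma,2\gamma\}$. Process the windows in order. Delete all of window $b$ if keeping it would raise the progress above $\Gamma_b$, and keep all of it otherwise. The final progress is at most $\gamma(3B+1)<k$, so the mask fails. It must therefore delete more than $(1-\rho)L$ blocks, and hence more than $(1-\rho)B/2$ windows.

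Call an entry of $M_j$ \emph{critical} for window $b$ if $\Gamma_b-\gamma+3\le j\le\Gamma_b+1$. A given entry is critical for at most one value of $\Gamma_b$. The progress before window $b$ is at most $\Gamma_b-\gamma$. By Theorem~\ref{thm:expose}(iii), the inputs of a deleted window expose $(\gamma-1)D^2$ critical entries. Summed over the windows, the number of exposed critical entries is thus always at least the left side of \eqref{eq:scale}.

We bound its expectation. List the inputs of window $b$ starting with the constants and the coordinates not touched earlier, and continuing with the others in order of decreasing lag. By (E), each input newly exposes at most one entry. For an input of the first kind, this entry is not random, so it is critical with probability at most $1/B$. There are at most $\Sigma$ such inputs over all windows. For an input of lag $m$, the entry is determined by that input and its predecessors in the list, and hence by $\Gamma_0,\dots,\Gamma_{b-m}$. Given these, $\Gamma_b/\gamma$ is a shifted binomial variable with $m$ trials, whose point probabilities are at most $m^{-1/2}$. Summing proves \eqref{eq:scale}.

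For (a), choose $s$ uniformly. A link from $l'$ to $l$ has lag $\lfloor\delta\rfloor$ or $\lceil\delta\rceil$, with mean $\delta=(l-l')B/L$. Its expected contribution to $\Psi$ is $\delta$ if $\delta<1$, and at most $\sqrt{2/\delta}$ otherwise. As $B$ runs through the powers of two, these contributions sum to at most $2+\sqrt2/(1-2^{-1/2})<7$. Adding \eqref{eq:scale} over $B=2,4,\dots,2^r$, with $r=\lfloor\log_2\min\{L,k/16\}\rfloor$, gives $r(1-\rho)kD^2/16\le8\Sigma$.

For (b), we may assume that $k$ is large, since $L\ge1$. By \eqref{eq:basic}, $\min\{L,k/16\}\ge k/(16\beta)$, so (a) gives $L\ge ck\log k$. Next take $B=\lfloor(1-\rho)k/(32\beta\mu)\rfloor$. If $B<2$, then $k^2/\mu=O(k)$ and we are done. Otherwise, at most $n$ links enter each window after the first, so $\Psi\le Bn\le(1-\rho)kD^2/32$. Then \eqref{eq:scale} gives $\Sigma\ge(1-\rho)kD^2B/32$, and hence $L\ge ck^2/\mu$.
\end{proof}

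\subsection{Few Deletions and Bernoulli Gates}
To use few deletions, we attack only those windows that could cross the barrier, and we do so recursively. The windows are chosen by a dyadic stopping-time rule of the kind used in harmonic analysis.

\begin{lemma}\label{lem:attack}
Let the target be generic, let every block have load at most $\beta D^2$, and let $A\ge2$ be a power of two with $2L\le Ak$. There is a strategy that visits the gates in order, sees the earlier gates, and forces at most $\exp(CA\log A)$ gates to zero, such that the mask fails whatever values the other gates take.
\end{lemma}
\begin{proof}
Enlarge $\beta$ to a power of two, and append empty blocks so that $L\le Ak$ is a power of two. If $L<8A$, delete all blocks. Otherwise set
\[
v_i=\frac{2^i}{8A},\qquad R=128\beta A,\qquad \eta=\frac{v_0}{R}.
\]

\emph{Decomposition.} We define a tree of dyadic intervals, called \emph{nodes}, with root $\{1,\dots,L\}$. Its generations are grouped into phases $i=0,1,\dots$, and phase $i$ consists of $8\beta/v_i$ generations. Let $I$ be a node in phase $i$. A dyadic interval $J\subseteq I$ is \emph{heavy} if at least $v_i|J|D^2$ links start in $I\setminus J$ and end in $J$.

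Bisect $I$ repeatedly, stopping at an interval if it has length $8A$ or has a heavy half. The stopped intervals are the \emph{windows of $I$}. They partition $I$, and none is heavy. Windows of length $8A$ are \emph{leaves}. The two halves of every other window are children of $I$. No interval is heavy once $v_i=2\beta$, so the tree has at most $\sum_i8\beta/v_i\le R$ generations.

For each non-leaf window of $I$, choose a heavy half $J$ and charge the links from $I\setminus J$ to $J$. A link is charged at most once, since $I$ must be the smallest node containing both its ends. Let $L_q$ be the total length of generation $q$, which is nonincreasing in $q$. If phase $i$ starts with generation $q_0$, at most $\beta D^2L_{q_0}$ links can be charged during it. Each of its generations $q$ charges at least $v_iD^2L_{q+1}/2$ links. Hence the next phase starts with total length at most $L_{q_0}/4$. The nodes of phase $i$ therefore cover at most $4^{-i}L$ blocks.

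\emph{Allowances.} For a leaf $W$ in phase $i$, put $\gamma(W)=3v_i|W|$. For a window $W$ with halves $J_1,J_2$, and for a node $I$, put
\[
\gamma(W)=g(J_1)+g(J_2),\qquad g(I)=\lfloor\eta|I|\rfloor+\sum_{W\text{ window of }I}\gamma(W).
\]
These are integers. Every window in phase $i$ has $\gamma(W)\ge3v_i|W|$ and $v_i|W|\ge1$. The windows of $I$ satisfy $\sum_W\gamma(W)\le(6\beta+\eta R)|I|\le7\beta|I|$. For the root,
\[
g\le\sum_i3v_i4^{-i}L+\eta RL\le7v_0L<k .
\]

\emph{Strategy.} Suppose the progress is at most $\Gamma$ on entering a node $I$ in phase $i$. We show by induction from the bottom of the tree how to keep it at most $\Gamma+g(I)$ on leaving $I$. Applied to the root, this makes the mask fail.

For an offset $o\in\{0,\dots,\lfloor\eta|I|\rfloor\}$, let $\Gamma_W$ be $\Gamma+o$ plus the allowances of the windows of $I$ before $W$. Call an entry of $M_j$ critical for $W$ if $\Gamma_W+3\le j\le\Gamma_W+\gamma(W)+1$. Call an input of $W$ \emph{old} if it does not arrive along a link starting in $I$. The old inputs are known on entering $I$, and they expose at most $\beta|W|D^2$ entries. \emph{Mark} $W$ if at least $v_i|W|D^2$ of these entries are critical.

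For a uniform offset, each entry is critical with probability at most $\gamma(W)/(\eta|I|)$. By Markov's inequality, the expected number of marked windows is at most
\[
\sum_W\frac{\beta\gamma(W)}{v_i\eta|I|}\le\frac{7\beta^2}{v_0\eta}=:Q .
\]
Choose an offset with at most $Q$ marks.

Suppose the progress is at most $\Gamma_W$ on entering $W$. If $W$ is unmarked, then, since it is not heavy, (E) shows that all its inputs together expose fewer than $2v_i|W|D^2\le(\gamma(W)-1)D^2$ critical entries. By Theorem~\ref{thm:expose}(iii), the progress after $W$ is at most $\Gamma_W+\gamma(W)$, whatever its gates are. If $W$ is a marked leaf, we delete it. If $W$ is any other marked window, we apply the strategy to its two halves in turn. The same bound on the progress holds in both cases, which completes the induction.

At most $8A(2Q)^R$ gates are forced. Since $Q=O(A^3)$ and $R=O(A)$, this is at most $\exp(CA\log A)$.
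\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(b)]
By \eqref{eq:basic} we have $L\ge ck$, so Lemma~\ref{lem:attack} applies with $A=O(L/k)$. A $t$-tolerant network must satisfy $t<\exp(CA\log A)$. This gives $A\ge c\log t/\log\log t$.

For Bernoulli gates, write $\xi^l=\zeta^l\tilde\xi^l$ with independent Bernoulli factors of means $\theta^l/\bar\theta$ and $\bar\theta$. By Markov's inequality, some value of $\zeta$ keeps $L'\le3\|\Theta\|_1/\bar\theta$ blocks and has conditional failure probability at most $3e^{-t}<1$. Apply \eqref{eq:basic} and Lemma~\ref{lem:attack} to the network of these $L'$ blocks, with $A=O(L'/k)$, and let $T\le\exp(CA\log A)$ bound the number of forced gates. Each gate that the strategy would force is zero with probability $1-\bar\theta$, independently of the past. By backward induction over the gates, the random mask agrees with the strategy with probability at least $(1-\bar\theta)^T$. Hence $(1-\bar\theta)^T\le3e^{-t}$. This gives $T\ge ct$, and again $A\ge c\log t/\log\log t$.
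\end{proof}

\section{Conclusions}\label{sec:concl}
With product units and a wide stream, a sufficiently wide residual network of depth $k$ can be rewritten so that any fixed fraction of its blocks computes it exactly. For generic tanh, logistic and SiLU targets and blocks of the original order of load, the cost is a factor $\Theta(\log k)$ in depth. This is the advantage that choosing the layers, as in \cite{GS}, has over a network in which the choice does not matter. Against independent random deletion, the advantage falls to nearly $\log\log k$ but remains unbounded.

These are results about representation. The constants in the construction are very large, and we make no claim that training finds such networks. The lower bounds use exact equality and fixed wiring, and they do not cover ReLU targets or approximate computation. The factor $\log\log t$ between the two parts of Theorem~\ref{thm:few} remains open.

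\appendix
\section{Proof of Theorem~\ref{thm:expose}}\label{app}
Write $a(u)=a_0+\omega(u)/(1+e^{-\nu u})$, where $(a_0,\omega(u),\nu)$ is $(-1,2,2)$ for tanh, $(0,1,1)$ for the logistic function and $(0,u,1)$ for SiLU. Regard each use of $a$ in a block as a combination of the other operations.

\paragraph{A common domain.} For each of the finitely many masks, go through the instructions in order. Shrink an open ball $\Omega\subset\R^D$ so that the argument of each ReLU, which is analytic by induction, vanishes identically or has constant sign. On the final ball, all computed values are analytic functions of $x$, and each ReLU acts as zero or as the identity. Choose a rational $x_0\in\Omega$. Let $\mathcal M$ be the fraction field of the real analytic functions on $\Omega$.

Let $\mathcal V$ be the $\Q$-span of the real constants, all $u_i^j$, and all arguments of $\exp$ under all masks. For a $\Q$-subspace $V$ with $\R\subseteq V\subseteq\mathcal V$, let $\K(V)$ be the field of elements of $\mathcal M$ that are algebraic over $\R(x,e^v:v\in V)$. Then $\mathcal V\subseteq\K(\mathcal V)$.

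\paragraph{Formal derivatives.} We use Ax's theorem \cite[Theorem~3]{Ax} in the following form. If $y_1,\dots,y_m$ are analytic on $\Omega$ and linearly independent over $\Q$ modulo constants, then
\[
\operatorname{trdeg}_\R\R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ \ge\ m+\operatorname{rank}\big(\partial y_r/\partial x_i\big).
\]
Let $v_1,\dots,v_m$ be any basis of $\mathcal V$ modulo $\R$. Adjoin $c_1x_1,\dots,c_Dx_D$, choosing the nonzero reals $c_i$ outside countable sets so that independence is preserved. Ax's theorem gives transcendence degree at least $m+2D$. Dropping the $D$ added exponentials leaves $\operatorname{trdeg}_\R\R(x,v,e^v)\ge m+D$. The $v_r$ are algebraic over $\R(x,e^v)$, so $x_1,\dots,x_D,e^{v_1},\dots,e^{v_m}$ are algebraically independent over $\R$. As the basis was arbitrary, we obtain:
\begin{itemize}
\item[(A1)] If elements of $\mathcal V$ are linearly independent modulo $V$, their exponentials are algebraically independent over $\K(V)$.
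\end{itemize}
Let $\lambda:\mathcal V\to\Q$ be linear and zero on $\R$. By algebraic independence, there is a derivation $\partial_\lambda$ of $\R(x,e^{v_1},\dots,e^{v_m})$ that kills $\R(x)$ and sends $e^{v_r}$ to $\lambda(v_r)e^{v_r}$. It extends uniquely to the algebraic extension $\K(\mathcal V)$. Taking logarithmic derivatives and differentiating minimal polynomials gives:
\begin{itemize}
\item[(A2)] $\partial_\lambda e^v=\lambda(v)e^v$ for all $v\in\mathcal V$. The derivation $\partial_\lambda$ maps each $\K(V)$ into itself, and it vanishes on $\K(V)$ if $\lambda$ vanishes on $V$.
\end{itemize}
With $s_i^j=1/(1+e^{-\nu u_i^j})$, it follows that
\begin{equation}\label{eq:da}
\partial_\lambda a(u_i^j)=\big(\partial_\lambda\omega(u_i^j)\big)s_i^j+\nu\lambda(u_i^j)\,\omega(u_i^j)\,s_i^j(1-s_i^j).
\end{equation}

\paragraph{The layers are evaluated in order.} Let $U_j$ be the $\Q$-span of $\R$ and the pre-activations of layers $1,\dots,j$, with $U_0=\R$. By \eqref{eq:target}, $U_j\subseteq\K(U_{j-1})$. For $j\ge2$,
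\begin{equation}\label{eq:u}
u^j=M_j\,a(u^{j-1})+r^j,\qquad r^j\in\K(U_{j-2})^D .
\end{equation}
Call a function \emph{full for layer $j$} if it equals $\sum_ic_i\,a(u_i^j)+r$, where all $c_i$ are nonzero reals and $r\in\K(U_{j-1})$. The first coordinate of $f$ is full for layer $k$. For nonzero $q\in\Q^D$, genericity makes every entry of $q^\top M_j$ nonzero. Hence every element of $q^\top u^j+U_{j-1}$ is full for layer $j-1$ when $j\ge2$.

We claim that $u_1^j,\dots,u_D^j$ are linearly independent modulo $U_{j-1}$. By (A1), $s_1^j,\dots,s_D^j$ are then algebraically independent over $\K(U_{j-1})$. For $j=1$ the claim holds because $W_1^1$ is invertible. For $j\ge2$, the function $q^\top u^j$ is a nonconstant polynomial in the $s_i^{j-1}$ over $\K(U_{j-2})$. By induction it does not lie in $\K(U_{j-2})$, which contains $U_{j-1}$. This proves the claim. We deduce:
\begin{itemize}
\item[(A3)] If $V\subseteq\K(V)$ and $\K(V)$ contains a function that is full for layer $j$, then $U_j\subseteq V$.
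\end{itemize}
Indeed, let $\lambda$ vanish on $V$, and apply $\partial_\lambda$ to that function. By (A2) and \eqref{eq:da}, we obtain a polynomial in the $s_i^j$ over $\K(U_{j-1})$ that equals zero. Its coefficient of $(s_i^j)^2$ is $-c_i\nu\lambda(u_i^j)\omega(u_i^j)$, so $\lambda(u_i^j)=0$. Since $\lambda$ was arbitrary, every $u_i^j$ lies in $V$. If $j\ge2$, then $u_1^j\in V\subseteq\K(V)$ is full for layer $j-1$, and we conclude by induction.

Fix a mask. Let $V_\tau$ be the $\Q$-span of $\R$ and the arguments of $\exp$ in the surviving blocks $l\le\tau$. Both $V_\tau$ and the coordinates of $z^{\tau+1}$ lie in $\K(V_\tau)$. Define
\[
p(\tau)=\max\{j:\ U_j\subseteq V_\tau\}.
\]
Property (i) is immediate. Property (ii) follows from (A3), applied to the first coordinate of $f$.

\paragraph{Recovering the weights.} For (iii), it suffices to show that the entries of $M_j$ lie in $\cl(Z\cup Y)$ whenever $p(\tau)+3\le j\le p(\tau')$, where $Y$ is the set of inputs of $(\tau,\tau']$.

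The $u_i^{j-1}$ are linearly independent modulo $V_\tau+U_{j-2}$. Otherwise $V_\tau$ would contain a function that is full for layer $j-2$, and (A3) would give $p(\tau)\ge j-2$. So for each $i$ we can choose $\lambda$ that vanishes on $V_\tau+U_{j-2}$, equals one at $u_i^{j-1}$, and vanishes at the other pre-activations of layer $j-1$. By \eqref{eq:da} and \eqref{eq:u}, for every row $m$,
\begin{equation}\label{eq:extract}
\partial_\lambda u_m^j=(M_j)_{mi}\cdot\nu\,\omega(u_i^{j-1})\,s_i^{j-1}(1-s_i^{j-1}).
\end{equation}

For every value $y$ computed in the window, $\partial_\lambda y$ is analytic on $\Omega$, and both $y(x_0)$ and $(\partial_\lambda y)(x_0)$ lie in $\cl(Y)$. This holds for the constants and the touched coordinates of $z^{\tau+1}$, which $\partial_\lambda$ kills. Each further instruction and each residual addition preserves it. For this we use the usual rules for sums, products, quotients and square roots, the fact that each ReLU is zero or the identity, and $\partial_\lambda e^v=\lambda(v)e^v$ with $\lambda(v)$ rational.

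Since $j\le p(\tau')$, the function $u_m^j$ is an element of $V_\tau$, which $\partial_\lambda$ kills, plus a rational combination of values computed in the window. The left side of \eqref{eq:extract} at $x_0$ therefore lies in $\cl(Y)$. The factor multiplying $(M_j)_{mi}$, evaluated at $x_0$, lies in $\cl(Z)$. It is nonzero because genericity gives $u_i^{j-1}(x_0)\ne0$. Hence $(M_j)_{mi}\in\cl(Z\cup Y)$. \qed

\end{document}
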